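# One Policy for Every pass@k: The Exact Exchange Rate in RLVR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning with verifiable rewards (RLVR) tends to improve a model at small sampling budgets and hurt it at large ones. How much of this loss is unavoidable? We compare one policy with the best specialist for each budget $k$, where a specialist draws a Poisson number of samples with mean $k$. For nondecreasing $B$, one policy can match every specialist using $B(k)$ samples, on every instance and at every scale of budgets, if and only if $\int_0^\infty dk/B(k)\le 1$. Serving two budgets therefore costs a factor below $2$ in samples, and serving a $K$-fold range costs exactly $1+\ln K$. We give an on-policy update that approaches the factor $2+\ln K$ from verifier feedback. It works for any finite class of strategies, and its rollout cost is optimal up to a logarithm, even against learners that serve only the largest budget. In contrast, every objective that averages an increasing function of the pass rate can lose a factor $\Omega(K/\log K)$. This includes the objectives of GRPO, pass@k training and MaxRL. Finally, if the policy may depend on the attempt number, the price of serving all budgets is exactly $e$.

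## 1 Introduction

A model trained with RLVR usually beats its base model at pass@1 and often loses to it at pass@k for large $k$ (Yue et al., 2504.13837). Liu (2610.39295) explains this in a model where a policy is a mixture of strategies shared by all prompts. When the strategies specialize, raising pass@1 must hurt some prompt. Under a further condition on the hardest prompts, the two pass@k curves must cross.

That result shows that a conflict exists, and it leaves open how large the conflict can be. If a policy that is good at one budget must be very wasteful at another, each budget needs its own model. If the necessary waste is small, large losses are the fault of the training objective, and a better objective should be sought.

We determine the necessary waste exactly, by measuring it in samples. The achievable trade-offs are described by one inequality of Kraft type, which does not involve the number of prompts or strategies. The inequality says that $1/B$ has total mass at most one, and the training rule uses $1/B$ as a probability density. It draws a difficulty level from this density and reinforces a success that took about that long to find. No fixed function of the pass rate can replace this rule.

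**Contributions.**

- **The exchange rate (Theorem 1).** A necessary and sufficient condition for serving any collection of budgets with one policy.
- **An update that pays the price (Theorem 2).** One on-policy run competes with every mixture of strategies at every budget, to the extent that the base model covers them. It needs no realizability, and its rollout cost is nearly optimal.
- **Standard objectives overpay (Theorem 3).** Every pointwise objective can lose a factor $\Omega(K/\log K)$ where a factor $2$ suffices.
- **Ordered attempts (Theorem 4).** Conditioning on the attempt number lowers the price to $e$, and no schedule does better.
- **A certificate (Proposition 1).** The pass@k curve of an optimally trained policy bounds the curves of all other policies.

The results are theorems about the model below, with complete proofs. We report no experiments.

## 2 Model and results

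**Setup.** Prompts $x$ are drawn from a distribution $\mathcal D$ on a finite set, and responses $y$ lie in a countable set. The verifier accepts $y$ with probability $V(x,y)$. A *strategy* $j\in[M]$ is any conditional distribution $\pi_j(y\mid x)$, such as a whole language model. It solves $x$ with probability
$$q_{xj}=\sum_y\pi_j(y\mid x)V(x,y).$$
A *policy* is a point $w$ of the simplex. It samples from $\pi_w=\sum_jw_j\pi_j$, and
$$p_x(w)=\sum_jw_jq_{xj},\qquad \mathrm{Pass}_k(w)=1-\mathbb E_x(1-p_x(w))^k .$$
The base policy is $w_0$. Liu's model is the case in which the response is the strategy label, so every matrix $(q_{xj})$ with entries in $[0,1]$ can occur. An instance is *exclusive* if this matrix is diagonal.

**The benchmark.** Let $\mathrm{Opt}_k=\max_w\mathrm{Pass}_k(w)$. To allow real budgets, we give the specialist a Poisson number of samples:
$$F_k(w)=\mathbb E_x\,e^{-kp_x(w)},\qquad \Phi(k)=1-\min_wF_k(w).$$
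We call $\Phi$ the *frontier*. Note that $\mathrm{Pass}_{\lceil k\rceil}(w)\ge1-F_k(w)$. The smoothing is worth only a few samples: for integers $k\ge1$ and all $s\ge0$,
$$\Phi(k)\le \mathrm{Opt}_k\le\Phi(k+s)+e^{-s}.\tag{1}$$
For the second inequality, if $p\le s/(k+s)$ then $-k\ln(1-p)\le kp/(1-p)\le(k+s)p$. Otherwise $e^{-(k+s)p}\le e^{-s}$.

An *exchange rate* is a nondecreasing function $B:(0,\infty)\to(0,\infty]$. The value $\infty$ means that nothing is required at that budget. We call $B$ *universal* if, for every instance and every unit $L>0$, some policy $w$ satisfies
$$\mathrm{Pass}_{\lceil LB(k)\rceil}(w)\ge\Phi(Lk)\qquad\text{whenever }B(k)<\infty .$$

For learning we compare with the part of each strategy that the base model covers. For $\Gamma\ge1$, let $\Phi_\Gamma$ be the frontier of the matrix
$$q^\Gamma_{xj}=\sum_y\min\{\pi_j(y\mid x),\,\Gamma\pi_{w_0}(y\mid x)\}\,V(x,y).$$
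It equals $\Phi$ when $\pi_j\le\Gamma\pi_{w_0}$ for all $j$. This holds, for example, when $w_0$ is uniform and $\Gamma=M$.

**The balanced update.** Fix $B$ with $\int_0^\infty dk/B(k)\le1$, and parameters $\Gamma,\gamma,\varepsilon$. Put $\eta=\gamma^2/\Gamma$ and $n_0=\lceil1/(\gamma\varepsilon)\rceil$, and let $v_1$ be uniform on $[M]$. Round $t=1,\dots,T$ uses the policy $w_t=(1-\gamma)v_t+\gamma w_0$.

1. Draw $\kappa$ with density $1/B(\kappa)$ and set $b=B(\kappa)$. With any leftover probability, skip the round.
2. Draw a prompt. Sample from $w_t$ at the ticks of a simulated rate-one Poisson clock, until the first acceptance or time $(1+\gamma)b$. A first acceptance in $[b,(1+\gamma)b]$ is a *hit*. Repeat on fresh prompts until there is a hit or $n_0$ prompts have been used.
3. If $(x,y)$ is a hit, set $\hat g_{tj}=\pi_j(y\mid x)/\pi_{w_t}(y\mid x)$. If the round has no hit, set $\hat g_t=0$. Update $v_{t+1,j}\propto v_{t,j}(1+\eta\hat g_{tj})$.

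The output is $\bar w=\frac1T\sum_{t=1}^Tw_t$.

### 2.1 Statements

**Theorem 1 (The exchange rate).** An exchange rate $B$ is universal if and only if
$$\int_0^\infty\frac{dk}{B(k)}\le1.\tag{2}$$

(a) *(Sufficiency.)* Under (2), every instance has a policy with $1-F_{B(k)}(w)\ge\Phi(k)$ whenever $B(k)<\infty$.

(b) *(Necessity.)* If (2) fails, there is $\varepsilon>0$ with the following property. For every large $L$ there is an instance in which every policy has $\mathrm{Pass}_{\lceil LB(k)\rceil}(w)\le\Phi(Lk)-\varepsilon$ for some $k$.

(c) *(Without rescaling.)* Let $B:\mathbb N\to\mathbb N$ be nondecreasing with $\sum_k1/B(k)=\infty$. For every $k_*$ there is an exclusive instance in which every policy has $\mathrm{Pass}_{B(k)}(w)<\Phi(k)$ for some $k\ge k_*$.

**Corollary 1 (Prices).**

(a) Budgets $k_1<k_2$ can be served universally with $B_1\le B_2$ samples if and only if $k_1/B_1+(k_2-k_1)/B_2\le1$. The best common factor is $2-k_1/k_2$.

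(b) The range $[1,K]$ can be served universally with $Ck$ samples if and only if $C\ge1+\ln K$.

(c) The rate $B(k)=(k+e)\ln^2(k+e)$ is universal. No rate that is $O(k\log k)$ is.

(d) Let $K\ge2$ and $0\le\varepsilon\le1/2$. Consider the factors $C\ge1$ for which every instance has a policy with $\mathrm{Pass}_{\lceil Ck\rceil}(w)\ge\Phi(k)-\varepsilon$ for $k=1,\dots,K$. Their infimum is $\Theta(\min\{\log K,1/\varepsilon\})$.

**Theorem 2 (Learning every budget).** Let $M\ge2$, $\gamma\in(0,1/5]$ and $\varepsilon,\beta\in(0,1)$.

(a) *(Guarantee.)* Suppose $B$ satisfies (2) and $1/B$ is convex. Run the balanced update for $T=\lceil2\Gamma\gamma^{-3}\ln(M/\beta)\rceil$ rounds. With probability at least $1-\beta$,
$$\mathrm{Pass}_{\lceil(1+\gamma)B((1+4\gamma)k)\rceil}(\bar w)\ge\Phi_\Gamma(k)-\varepsilon$$
simultaneously for all $k$ at which the subscript is finite. The run uses at most $Tn_0$ prompts. Its expected number of rollouts is at most $(1+\gamma)\ell\,Tn_0$, where $\ell$ is the length of $\{k:B(k)<\infty\}$.

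(b) *(A range of budgets.)* For fixed $\gamma$ and $\beta$, an expected $O(\Gamma K\ln M/\varepsilon)$ rollouts give, with probability at least $1-\beta$,
$$\mathrm{Pass}_{\lceil(1+6\gamma)(2+\ln K)k\rceil}(\bar w)\ge\Phi_\Gamma(k)-\varepsilon\qquad\text{for all }k\in[1,K].$$

(c) *(Lower bound.)* Let $K,C,N,d$ and $\Gamma\ge20C$ be positive integers, and put $M=\Gamma^d$ and $\varepsilon=1/(5N)$. Suppose a learner achieves $\mathrm{Pass}_{CK}\ge\Phi_\Gamma(K)-\varepsilon$ with probability at least $1/2$ on every instance with $M$ strategies. Then on some instance its expected number of verifier calls is at least
$$\frac{\Gamma K\ln M}{200\,\varepsilon\ln\Gamma}.$$
This holds even if it may query any pair $(x,y)$ and output any conditional distribution.

**Theorem 3 (Pointwise objectives overpay).** Let $K\ge1000$ be an integer and $C=\lfloor K/(128\ln K)\rfloor$. Let $\phi:[0,1]\to[-\infty,\infty)$ be strictly increasing; it may depend on $K$. There are an exclusive instance with two prompts and a uniform base, and a budget $k\in\{1,K\}$, such that every maximizer $w$ of $\mathbb E_x\phi(p_x(w))$ satisfies
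$$\mathrm{Pass}_{Ck}(w)\le\min\{\Phi(k),\mathrm{Pass}_k(w_0)\}-\frac1{16K^2}.$$

A *schedule* is a random sequence of strategies $J_1,J_2,\dots$, independent of the prompt, with attempt $t$ using $J_t$. This includes samplers that adapt to the verifier's answers, since those answers are all rejections until the prompt is solved.

**Theorem 4 (Ordered attempts cost $e$).**

(a) Draw attempt $t$ independently from a policy that maximizes $\mathrm{Pass}_t$. For every integer $k\ge1$, the first $\lfloor ek\rfloor$ attempts succeed with probability at least $\mathrm{Opt}_k$.

(b) For every $0<C<e$ there are an instance and $\varepsilon>0$ such that, for every schedule, there is an integer $k$ for which the first $\lceil Ck\rceil$ attempts succeed with probability at most $\mathrm{Opt}_k-\varepsilon$.

**Meaning and scope.** The conflict between budgets is real, but it costs at most a logarithmic factor in samples. The gain from training has no such bound. If the only useful strategy has base weight $1/\Gamma$, the base needs about $\Gamma k$ samples to reach $\Phi(k)$. The trained policy comes within $\varepsilon$ using $O(k\log K)$ samples, whatever $\Gamma$ is.

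There are three limits. Mixture weights do not depend on the prompt, although strategies may. The balanced update stores $M$ weights, so for very large classes it is efficient only in rollouts. The sharp constants in the lower bounds are proved at very small losses $\varepsilon$; Corollary 1(d) gives the right order at every loss.

## 3 The price of one policy

### 3.1 Speeds add

Say that a policy has speed $1/t$ at a given accuracy if it reaches that accuracy with budget $t$. A mixture is at least as fast as the weighted sum of its parts.

**Lemma 1 (Mixing).** Let $w$ and $v_i$ be policies with $w\ge\sum_ia_iv_i$ coordinatewise, where $a_i\ge0$. Suppose $F_{t_i}(v_i)\le u$ for each $i$, and $1/t=\sum_ia_i/t_i>0$. Then $F_t(w)\le u$.

*Proof.* The numbers $\lambda_i=ta_i/t_i$ sum to one, and $tp_x(w)\ge\sum_i\lambda_it_ip_x(v_i)$. By convexity, $e^{-tp_x(w)}\le\sum_i\lambda_ie^{-t_ip_x(v_i)}$. Average over $x$. ∎

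**Why Theorem 1 holds.** A specialist for a budget $k'\ge k$ also reaches the accuracy $\Phi(k)$, at speed at least $1/k'$. Giving it weight $a$ therefore adds $a/k'$ to the guaranteed speed on the whole interval $(0,k']$. That is an area of exactly $a$. The total weight is one, so the area under the speed profile $1/B$ is at most one. Appendix A constructs instances in which no policy is faster than this accounting allows.

### 3.2 Ordering the attempts

A single policy keeps spending samples on small-budget specialists long after they have stopped being useful. A schedule can retire them. Attempt $t$ supplies a fraction $1/t$ of the samples that the specialist for budget $t$ needs. Between $t=k$ and $t=ek$ these fractions add up to one, and convexity again combines them.

## 4 Training for the whole curve

### 4.1 Why the balanced update works

The learner knows neither the frontier nor the specialists. The next inequality shows how its own successes reveal a better policy.

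**Lemma 2 (Tangent bound).** Write $p_x=p_x(w)$. For any numbers $c_x\ge0$ and any $k,s>0$,
$$k\,\mathbb E_x[c_xe^{-sp_x}]\ \ge\ s\,\mathbb E_x[p_xe^{-sp_x}]+F_s(w)-\mathbb E_xe^{-kc_x}.$$

*Proof.* Average the inequality $e^{-kc_x}\ge e^{-sp_x}(1+sp_x-kc_x)$. ∎

Suppose a covered competitor with budget $k$ beats $w$ with budget $b$. By Lemma 2, among the successes that $w$ first finds at time $b$, the competitor's mean likelihood ratio is at least $b/k$. The update picks $b=B(\kappa)$ with density $1/B(\kappa)$, and the two factors of $B$ cancel. So if the competitor wins for a set of $\kappa$ longer than $k$, its mean likelihood ratio exceeds one and its weight grows exponentially. This cannot continue for long.

### 4.2 Why fixed objectives do not

Common RLVR methods ascend an objective $\mathbb E_x\phi(p_x)$ (Davis and Recht, 2510.13651):

| Method | $\phi(p)$ |
|---|---|
| REINFORCE | $p$ |
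| GRPO, population limit | $2\arcsin\sqrt p$ |
| pass@k training | $1-(1-p)^k$ |
| MaxRL | $\ln p$, or a truncation of its series |

Every such $\phi$ has one of two faults. If it is very steep near zero, hard prompts take the weight that easy prompts need, and small budgets suffer. Otherwise common prompts take the weight that rare prompts need, and large budgets suffer. Theorem 3 makes this quantitative for the unregularized objective. The loss is close to the trivial factor $K$, which one gets by training for budget $K$ alone.

On the same two budgets, the balanced update with
$$1/B(k)=\tfrac14(2-k)_++\tfrac1{4K^2}(2K-k)_+$$
pays a factor $4+O(\gamma)$ at any tolerance $\varepsilon>0$. The accuracy gap in Theorem 3 has to shrink with $K$, because exact MaxRL pays at most a factor $1/(e\varepsilon)$ at tolerance $\varepsilon$ (Appendix B).

## 5 A certificate from the evaluation log

A discrete form of Lemma 2 bounds the unknown frontier using one observed curve.

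**Proposition 1 (Certificate).** Let $w$ maximize $\sum_{b=1}^G\lambda_b\mathrm{Pass}_b$, where $\lambda_b\ge0$. Put $P_b=\mathrm{Pass}_b(w)-\mathrm{Pass}_{b-1}(w)$, and assume the denominator below is positive. For every $n\le G$,
$$\Phi(k_n)\le\mathrm{Pass}_n(w),\qquad\text{where}\quad k_n=\frac{\sum_{b\le n}b^2\lambda_bP_b}{\sum_{b\le G}b\lambda_bP_b}.$$

Truncated MaxRL is the case $\lambda_b=1/b$. The ratio $n/k_n$ depends only on the objective and the trained policy's own curve. It bounds the factor in samples that retraining could save at that accuracy. The certificate assumes exact optimization and population values.

## 6 Related work

**The crossover.** Yue et al. documented the reversal, and ProRL (2505.24864) argued that longer training can undo it. Liu introduced the shared-strategy model used here. That paper gives conditions for a loss, a bound on the number of crossings, and a linear program for a given instance. Theorem 1 quantifies the loss over all instances, against the best policy at each budget.

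**Objectives.** Walder and Karkhanis (2505.15201) optimize pass@k at one budget. Zhang et al. (2410.22480) optimize a mixture of sampling configurations at one budget. MaxRL (Tajwar et al., 2602.02710) optimizes a harmonic sum of pass@k values. CurveRL (Sun et al., 2605.24331) asks which prompt weighting is optimal, and argues that weights should depend on the distribution of pass rates. Theorems 2 and 3 prove a worst-case separation in favor of one such rule.

**Coverage.** Foster, Mhammedi and Rohatgi (2503.07453) and Mousavi-Hosseini and Erdogdu (2603.06957) show how base-model coverage governs the cost of post-training. They study realizable linear models and single-sample reward. Theorem 2 treats classes with no perfect policy, which is where budgets conflict.

**Mathematical tools.** Mixing across scales at logarithmic cost is a classical idea. It appears in universal restarts (Luby, Sinclair and Zuckerman, *Inf. Process. Lett.*, 1993) and simultaneous optimization (Goel and Meyerson, *Algorithmica*, 2006). Time-sharing under Kraft's inequality goes back to Levin's universal search (1973). The constant $e$ is the ratio of randomized online bidding (Chrobak, Kenyon, Noga and Young, *Algorithmica*, 2008), and the counting step in Theorem 4(b) adapts their lower bound. The weight update is Prod (Cesa-Bianchi, Mansour and Stoltz, *Mach. Learn.*, 2007), applied to likelihood ratios as in Soft-Bayes (Orseau, Lattimore and Legg, ALT 2017). The first-order condition in Appendix B is that of log-optimal portfolios (Bell and Cover, *Math. Oper. Res.*, 1980).

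## 7 Concurrent work

Yang (2609.22547) gives statistical tests for crossovers and traces them to a small minority of prompts. Matrenok et al. (2611.03146) derive the KL-regularized optimal policy for a fixed $k$, prompt by prompt. Huang et al. (2611.14467) show that REINFORCE can lose coverage during optimization, and they repair this with reference resets. Their obstacle lies in the optimization path, while that of Theorem 3 lies at the optimum. To our knowledge, neither these papers nor earlier ones characterize what one policy can achieve at all budgets.

# Appendix: proofs

## A Proof of Theorem 1

**(a) Sufficiency.** Each requirement defines a closed subset of the simplex. By compactness it suffices to meet finitely many, at budgets $k_1<\dots<k_m$ with $B_i=B(k_i)<\infty$. Put $k_0=0$, $1/B_{m+1}=0$ and $a_i=k_i(1/B_i-1/B_{i+1})\ge0$. Summation by parts and monotonicity give
$$\sum_ia_i=\sum_i\frac{k_i-k_{i-1}}{B_i}\le\int_0^\infty\frac{dk}{B(k)}\le1 .$$
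Let $v_i$ minimize $F_{k_i}$, and take any policy $w\ge\sum_ia_iv_i$. For $l\ge i$ we have $F_{k_l}(v_l)\le1-\Phi(k_i)$. Also $\sum_{l\ge i}a_l/k_l=1/B_i$. Lemma 1 gives $F_{B_i}(w)\le1-\Phi(k_i)$.

The rate $k\mapsto LB(k/L)$ has the same integral as $B$, so $B$ is universal. ∎

The next lemma supplies the hard instances for (b) and for Theorem 4.

**Lemma 3 (Nested instances).** Fix $0<k_1<\dots<k_m$ and $\delta\in(0,1/2)$. There is $\varepsilon>0$ such that, for every large $L$, some instance with $m$ strategies has the following property. For every schedule and all $i$ and $n$, if
$$Y_i(n):=\frac1L\sum_{t\le n}\mathbb E\,\frac{\mathbf 1\{J_t\ge i\}}{k_{J_t}}\le1-2\delta,$$
then the first $n$ attempts succeed with probability at most $\Phi(Lk_i)-\varepsilon$.

*Proof.* Define $A_m,\dots,A_1$, in that order, by $\delta A_l=m\ln(2m)+\sum_{h>l}A_h$. There are $m$ prompts, with
$$q_{ij}=\frac{A_i}{Lk_j}\,\mathbf 1\{j\ge i\}.$$
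Take $L$ so large that all entries are at most $\delta$. Define the prompt masses $d_i$ and auxiliary numbers $z_i$ by
$$z_i=d_ie^{-(1-\delta)A_i},\qquad d_{i+1}=\frac{z_i}{2m},\qquad \sum_{i=1}^md_i=1 .$$
The $z_i$ decrease and do not depend on $L$. Moreover
$$\frac{z_m}{z_l}\ge(2m)^{-(m-1)}e^{-\sum_{h>l}A_h}=2m\,e^{-\delta A_l}.$$
Hence $d_le^{-A_l}=z_le^{-\delta A_l}\le z_m/(2m)$ for every $l$. Also $d_l\le z_i/(2m)$ for $l>i$. Using strategy $i$ alone therefore gives
$$1-\Phi(Lk_i)\le\sum_{l\le i}d_le^{-A_l}+\sum_{l>i}d_l\le z_i/2 .$$

For $q\le\delta$ we have $1-q\ge e^{-q/(1-\delta)}$. By Jensen's inequality, the schedule fails on prompt $i$ with probability at least
$$e^{-A_iY_i(n)/(1-\delta)}\ge e^{-(1-\delta)A_i}.$$
Its total failure probability is thus at least $z_i$. Take $\varepsilon=z_m/2$. ∎

**(b) Necessity.** The integral of the monotone function $1/B$ is the supremum of its lower Riemann sums. So there are $0=k_0<\dots<k_m$ with $B_i=B(k_i)<\infty$, and $\delta\in(0,1/3)$, such that
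$$(1-3\delta)\sum_i\frac{k_i-k_{i-1}}{B_i}>1 .$$
Use the instance of Lemma 3. For a policy $w$ put $y_i=\sum_{j\ge i}w_j/k_j$. Then $\sum_i(k_i-k_{i-1})y_i=\sum_jw_j=1$, so some $i$ has $B_iy_i\le1-3\delta$. Independent sampling from $w$ is a schedule, and for large $L$ it satisfies
$$Y_i(\lceil LB_i\rceil)\le B_iy_i+\frac1{Lk_1}\le1-2\delta .$$
Lemma 3 gives the claim. ∎

**(c) Without rescaling.** The *ladder* of height $n$ is the exclusive instance with $q_{ii}=2^{-i}$ for $i=1,\dots,n$. Put $k_i=12\cdot2^i$. Since $\sum_{l\le i}3(i-l+1)2^l\le k_i$, for each $i$ there is a policy $v$ with
$$e^{-k_ip_l(v)}\le e^{-3(i-l+1)}\qquad\text{for all }l\le i.\tag{3}$$
Give prompt $i$ a mass $d_i$ proportional to $4^{-i}$. Then
$$1-\Phi(k_i)\le d_i\Big(\frac{e^{-3}}{1-4e^{-3}}+\frac13\Big)<\frac{d_i}2 .$$
If $\mathrm{Pass}_{B(k_i)}(w)\ge\Phi(k_i)$, then $w$ solves prompt $i$ within $B(k_i)$ attempts with probability at least $1/2$. By the union bound, $w_i\ge2^{i-1}/B(k_i)$. By Cauchy condensation, these lower bounds have an infinite sum over the $i$ with $k_i\ge k_*$. So for large $n$ they cannot all hold. ∎

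## B Proof of Corollary 1

If only some budgets are specified, give every other budget the value of $B$ at the next specified one, or $\infty$ if there is none. This adds no requirement, because $\Phi$ is nondecreasing. The integral in (2) then equals $k_1/B_1+(k_2-k_1)/B_2$ in (a) and $(1+\ln K)/C$ in (b). In (c) it equals $1$ for the first rate and diverges for the second.

**(d) Upper bound.** Part (b) gives the factor $1+\ln K$. For the other bound, discard the prompts that no strategy solves, which contribute no loss. Let $w$ maximize $\mathbb E_x\ln p_x(w)$. First-order optimality gives $\mathbb E_x[p_x(v)/p_x(w)]\le1$ for every policy $v$. For $p>0$ and $c\ge0$,
$$e^{-Ckp}-e^{-kc}\le e^{-Ckp}(1-e^{-kc})\le kc\,e^{-Ckp}\le\frac1{eC}\cdot\frac cp .$$
Thus $F_{Ck}(w)\le F_k(v)+1/(eC)$ for all $k$ and $v$. So any $C\ge1/(e\varepsilon)$ suffices.

**(d) Lower bound.** Let $n=\lfloor\min\{\log_2(K/12),1/(3\varepsilon)\}\rfloor$. We may assume $n\ge48$, since otherwise $C\ge1$ is enough. We show that $C=\lfloor n/48\rfloor$ fails on the ladder of height $n$ with equal masses.

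By (3), $\Phi(k_i)\ge(i-0.06)/n$. For any policy $w$,
$$\sum_{i=1}^n\sum_{l\ge i}Ck_iw_l2^{-l}\le24C\le n/2 .$$
So for some $i$ the inner sum is at most $1/2$, and then $\mathrm{Pass}_{Ck_i}(w)\le(i-1+1/2)/n$. The loss at the budget $k_i\le K$ is at least $0.44/n>\varepsilon$. ∎

## C Proof of Theorem 2

**(a), Step 1: no strategy has a large average likelihood ratio.** Define $\tilde g_{tj}$ like $\hat g_{tj}$, but with numerator $\min\{\pi_j,\Gamma\pi_{w_0}\}$. Let $g_{tj}=\mathbb E_t\tilde g_{tj}$, where $\mathbb E_t$ conditions on the earlier rounds. The definition of $w_t$ gives
$$\tilde g_{tj}\le\hat g_{tj},\qquad\eta\tilde g_{tj}\le\gamma,\qquad\langle v_t,\hat g_t\rangle\le\frac1{1-\gamma}.$$
Unrolling the update and using $v_{T+1,j}\le1$, we get
$$\sum_t\ln(1+\eta\hat g_{tj})\le\ln M+\sum_t\ln(1+\eta\langle v_t,\hat g_t\rangle)\le\ln M+\frac{\eta T}{1-\gamma}.$$
For $X\in[0,\gamma]$ we have $1/(1+X)\le1-X/(1+\gamma)$. Hence $\mathbb E_t(1+\eta\hat g_{tj})^{-1}\le e^{-\eta g_{tj}/(1+\gamma)}$, and the product
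$$\prod_t\frac{e^{\eta g_{tj}/(1+\gamma)}}{1+\eta\hat g_{tj}}$$
has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\beta$ it is at most $M/\beta$ for every $j$. On this event, every $j$ satisfies
$$\frac1T\sum_tg_{tj}\le(1+\gamma)\Big(\frac1{1-\gamma}+\frac{2\ln(M/\beta)}{\eta T}\Big)\le\frac{(1+\gamma)^2}{1-\gamma}\le1+4\gamma.\tag{4}$$
The rest of the argument is deterministic given (4), so it applies to all $k$ at once.

**Step 2: slow rounds give the competitor a large ratio.** Fix $k$. Let $v$ attain $\Phi_\Gamma(k)$, and put $c_x=\sum_jv_jq^\Gamma_{xj}$ and $u=\mathbb E_xe^{-kc_x}=1-\Phi_\Gamma(k)$. We may assume $u+\varepsilon<1$. Define
$$\tau_t=\inf\{s:F_s(w_t)\le u+\varepsilon\}\in(0,\infty].$$

Fix a round $t$ and a value of $b$, and write $p_x=p_x(w_t)$. On prompt $x$, the first acceptance occurs at time $s$ with response $y$ with density $e^{-sp_x}\pi_{w_t}(y\mid x)V(x,y)$. So one fresh prompt yields a hit with probability $P$ and contributes $R$ to the mean of $\langle v,\tilde g_t\rangle$, where
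$$P=\int_b^{(1+\gamma)b}\mathbb E_x[p_xe^{-sp_x}]\,ds,\qquad R=\int_b^{(1+\gamma)b}\mathbb E_x[c_xe^{-sp_x}]\,ds .$$
The round tries up to $n_0$ prompts. Since $(1-P)^{n_0}\le1/(1+n_0P)$,
$$\mathbb E_t[\langle v,\tilde g_t\rangle\mid b]=R\sum_{i=0}^{n_0-1}(1-P)^i\ge\frac R{P+1/n_0}.$$
If $(1+\gamma)b<\tau_t$, then $F_s(w_t)-u\ge\varepsilon$ throughout the window. Integrating Lemma 2 over the window gives
$$kR\ge bP+\gamma b\varepsilon\ge b(P+1/n_0).$$
The conditional mean above is then at least $b/k$.

Let $\kappa_t$ be the length of the initial interval $\{\kappa:(1+\gamma)B(\kappa)<\tau_t\}$. Integrating over this interval against the density $1/B(\kappa)$ gives $\langle v,g_t\rangle\ge\kappa_t/k$. With (4), this yields
$$\frac1T\sum_t\kappa_t\le(1+4\gamma)k .$$

**Step 3: averaging the rounds.** Put $\rho=1/B$. It is convex and nonincreasing, and hence continuous on $(0,\infty)$. For every $\xi>0$, the definition of $\kappa_t$ gives $1/\tau_t\ge\rho(\kappa_t+\xi)/(1+\gamma)$. Apply Jensen's inequality and let $\xi\downarrow0$:
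$$\frac1T\sum_t\frac1{\tau_t}\ge\frac1{(1+\gamma)B((1+4\gamma)k)}.$$
Now apply Lemma 1 to the rounds with $\tau_t<\infty$, each with weight $1/T$. It gives $F_s(\bar w)\le u+\varepsilon$ at $s=(1+\gamma)B((1+4\gamma)k)$, which implies the stated guarantee.

Given $b$, a round uses at most $n_0(1+\gamma)b$ rollouts in expectation. Counting skipped rounds as $b=0$, the mean of $b$ is $\int_{\{B<\infty\}}B\cdot(1/B)=\ell$. ∎

**(b) A range of budgets.** Put $c=1+4\gamma$ and $C=2+\ln K$. Let $\rho(k)=1/(Ck)$ on $[c,cK]$. Extend $\rho$ by its tangent lines at the two endpoints, and by zero beyond $2cK$. Then $\rho$ is convex and nonincreasing, and
$$\int_0^\infty\rho=\frac{3/2+\ln K+1/2}C=1 .$$
Apply (a) to $B=1/\rho$, using $\ell\le4K$ and $(1+\gamma)c\le1+6\gamma$. ∎

**(c) Lower bound.** Prompts $(g,z)$ are uniform on $[d]\times[N]$, and responses lie in $[\Gamma]$. Strategy $j\in[\Gamma]^d$ answers $j_g$ on every prompt of group $g$. The base is uniform, so $\Phi_\Gamma=\Phi$.

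Each group has an independent, uniformly random hidden pair $(z_g,y_g)$. The verifier accepts $y_g$ on the prompt $(g,z_g)$ with probability $1/K$, and it rejects everything else. Hence
$$\Phi(K)-\varepsilon=\frac{1-1/e-1/5}N>\frac{0.43}N.$$

Call a group *exposed* once it has had an acceptance or more than $N\Gamma K/2$ queries. The posterior is a product over groups. In an unexposed group, a pair queried $n$ times has likelihood $(1-1/K)^n\in[1-n/K,1]$. These likelihoods sum to at least $N\Gamma/2$, so each pair has posterior probability at most $2/(N\Gamma)$. A query to such a group is therefore accepted with probability at most $2/(N\Gamma K)$.

Suppose the expected number of queries is $Q\le dN\Gamma K/40$. Each of the two kinds of exposure affects at most $2Q/(N\Gamma K)$ groups in expectation. So the expected number of exposed groups is at most $d/10$.

In a group that stays unexposed, the output $\hat\pi$ gives the hidden response a posterior mean probability of at most
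$$\frac2{N\Gamma}\sum_{z,y}\hat\pi(y\mid g,z)=\frac2\Gamma.$$
So $CK$ samples solve $(g,z_g)$ with probability at most $2C/\Gamma\le1/10$. Altogether $\mathbb E\,\mathrm{Pass}_{CK}\le0.2/N$. By Markov's inequality, the learner meets its target with probability below $1/2$, a contradiction. Finally, $dN\Gamma K/40$ equals the stated bound. ∎

## D Proof of Theorem 3

Put $a=16\ln K/K\le1/8$, so that $Ca\le1/8$. Define
$$I(q)=\phi(q)-\phi(aq),\qquad D(q)=\phi((1-a)q)-\phi((1-2a)q).$$
Both are finite and positive for $q\in(0,1]$.

**Step 1.** *For each $q\in(0,1/2]$ there is $q'\in[aq,2q]$ with $D(q')\ge I(q)/K$.*

Let $\theta=(1-2a)/(1-a)\le1-a$, and let $R$ be the least integer with $\theta^R\le a$. Since $\theta^K\le K^{-16}\le a$, we have $R\le K$. The increments $\phi(q\theta^r)-\phi(q\theta^{r+1})$ for $0\le r<R$ sum to at least $I(q)$. Choose $r$ with the largest increment and take $q'=q\theta^r/(1-a)$.

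**Step 2.** *Take two exclusive prompts with masses $m,1-m$ and diagonal entries $q,q'$. If $(1-m)D(q')>mI(q)$, then every maximizer has $w_1<2a$.*

For $w_1\ge2a$, the objective is at most
$$m\phi(q)+(1-m)\phi((1-2a)q')<m\phi(aq)+(1-m)\phi((1-a)q').$$
The right side is the objective at $w_1=a$.

**Case 1: $I(1/K)>K\,I(1/2)$.** Take $m=1/2$ and $q=1/2$. Step 1, applied to $1/K$, gives $q'\le2/K$ with $D(q')>I(1/2)$. By Step 2, every maximizer has $p_1<a$. Therefore
$$\mathrm{Pass}_C(w)\le\frac C2\Big(a+\frac2K\Big)<0.07,\qquad\text{while}\qquad1-F_1(w_0)\ge\frac{1-e^{-1/4}}2>0.11 .$$

**Case 2: $I(1/K)\le K\,I(1/2)$.** Take $m=1/(2K^2)$ and $q=1/K$. Step 1, applied to $1/2$, gives $q'\in[a/2,1]$ with $D(q')\ge I(1/K)/K^2$. By Step 2, every maximizer has $p_1<2a/K$. Therefore
$$1-\mathrm{Pass}_{CK}(w)\ge m(1-2aC)\ge0.75\,m,$$
while
$$F_K(w_0)\le me^{-1/2}+e^{-aK/4}=me^{-1/2}+K^{-4}\le0.61\,m .$$

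In both cases $\mathrm{Pass}_{Ck}(w)\le1-F_k(w_0)-1/(16K^2)$, with $k=1$ in the first and $k=K$ in the second. The quantity $1-F_k(w_0)$ is at most both $\Phi(k)$ and $\mathrm{Pass}_k(w_0)$. ∎

## E Proof of Theorem 4

**(a)** Let $v_t$ maximize $\mathrm{Pass}_t$, and put $n=\lfloor ek\rfloor$. We have $\sum_{t=k}^n1/t\ge\ln((n+1)/k)\ge1$. So there are $\lambda_t\in[0,1/t]$ with $\sum_{t=k}^n\lambda_t=1$. By the weighted AM–GM inequality,
$$\prod_{t=1}^n(1-p_x(v_t))\le\prod_{t=k}^n(1-p_x(v_t))^{t\lambda_t}\le\sum_{t=k}^n\lambda_t(1-p_x(v_t))^t .$$
The mean of the right side is $\sum_t\lambda_t(1-\mathrm{Opt}_t)\le1-\mathrm{Opt}_k$. ∎

**(b)** Fix $C'\in(C,e)$. Choose $h>0$, an integer $m$ and $\delta>0$ with
$$C'e^{h-1}\Big(1+\frac1{mh}\Big)\le1-2\delta.$$
Apply Lemma 3 with $k_i=e^{ih}$. Put $n_i=\lfloor C'Lk_i\rfloor$ and $\sigma_t=\max\{1,t/(C'L)\}$.

An attempt $t$ with $J_t=j$ contributes to $Y_i(n_i)$ only if $\sigma_t\le k_i\le k_j$. If such indices $i$ exist, their number is at most
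$$\frac1h\ln\frac{e^hk_j}{\sigma_t}\le\frac{e^{h-1}k_j}{h\sigma_t},$$
because $\ln z\le z/e$. Summing over attempts and comparing with an integral gives
$$\sum_{i=1}^mY_i(n_i)\le\frac{e^{h-1}}{hL}\sum_{t\le n_m}\frac1{\sigma_t}\le\frac{C'e^{h-1}(1+mh)}h\le m(1-2\delta).$$
So some $i$ has $Y_i(n_i)\le1-2\delta$. By Lemma 3, the first $n_i$ attempts succeed with probability at most $\Phi(Lk_i)-\varepsilon$. Take $k=\lceil Lk_i\rceil$. Then $\Phi(Lk_i)\le\mathrm{Opt}_k$ by (1), and $\lceil Ck\rceil\le n_i$ for large $L$. ∎

## F Proof of Proposition 1

Put $k=k_n$. The case $k=0$ is trivial, so let $k>0$. Suppose some policy $v$ has $F_k(v)<1-\mathrm{Pass}_n(w)$. Write $p_x=p_x(w)$, $c_x=p_x(v)$ and $R_b=\mathbb E_x[c_x(1-p_x)^{b-1}]$. First-order optimality of $w$ gives
$$\sum_{b\le G}b\lambda_bR_b\le\sum_{b\le G}b\lambda_bP_b .\tag{5}$$
We also have
$$e^{-kc_x}\ge(1-p_x)^{b-1}\big(1+(b-1)p_x-kc_x\big).$$
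This is trivial if the last factor is negative. Otherwise it follows from the tangent line to $e^{-z}$ at $z=(b-1)p_x$, together with $1-p_x\le e^{-p_x}$.

Averaging over $x$ gives $F_k(v)\ge1-\mathrm{Pass}_b(w)+bP_b-kR_b$. Hence $kR_b>bP_b$ for every $b\le n$. Since $k>0$, some $\lambda_b$ with $b\le n$ is positive. Multiplying by $b\lambda_b$, summing, and using (5), we get
$$k\sum_{b\le G}b\lambda_bP_b>\sum_{b\le n}b^2\lambda_bP_b .$$
This contradicts the definition of $k_n$. ∎
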